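# Non-robustness of reference priors and the weighted likelihood bootstrap in the divergence-based ordinal response model

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors built from the density-power and γ-divergences ignore remote outliers in the ordinal response model when the prior is proper and fixed. We show that this property is lost under the reference prior and under the weighted likelihood bootstrap. Our setting has at least three categories, tuning parameters in $(0,1]$, light-tailed links such as the probit, logit and log-log, and outliers with a remote covariate and a non-extreme response.

The reference prior is proper for every full-rank design. Nevertheless, one outlier creates a spike at zero in the posterior of a coefficient and sends the posterior mean of the range of the cutpoints to infinity. For bounded random covariates and a coefficient of order $n^{-1/2}$, we find the exact large-sample mass of the spike, which does not vanish. Bootstrap draws defined by global optimization also have a spike. For one outlier and a null coefficient, we give a sharp lower bound on its mean mass over all i.i.d. nonnegative weights with unit mean and variance. Finally, we construct a proper and invariant trimmed reference prior. For $p$ covariates in general position, it can be tuned to ignore up to $(N-p-1)/2$ outliers among $N$ observations.

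## 1 Introduction

Disease stages, credit ratings and survey answers are all recorded as ordered categories. The standard regression for such data is the ordinal response model, which treats the response as a discretized latent variable (McCullagh, 1980). A few wrongly recorded covariates can dominate its likelihood. Pyne et al. (2022) and Momozaki and Nakagawa (2022) therefore proposed estimators based on robust divergences.

A Bayesian analysis can aim for posterior robustness, meaning that the posterior converges to the posterior without the outliers as they move away (Desgagné, 2015). Outlying covariates are a particular obstacle, as Pia and Vanhatalo (2026) show for count regression. For the ordinal model, Momozaki and Nakagawa (2023) showed that no link function gives the ordinary posterior this property, whereas the density-power and γ-divergences achieve it under a fixed proper prior. They recommended computation by the weighted likelihood bootstrap (WLB) of Newton and Raftery (1994), and left objective priors as an open problem.

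Earlier work suggests that both steps are harmless. Giummolè et al. (2019) derived reference priors for scoring rules, and Nakagawa and Hashimoto (2021) found the reference prior of the γ-divergence approximately robust for identically distributed data. In binary regression the Jeffreys prior is proper (Chen et al., 2008). For the logit link, Dowty (2014) bounded its total mass and showed that this mass can be discontinuous in the design. The WLB has the correct large-sample distribution for regular losses (Lyddon et al., 2019).

Related weaknesses are known for point estimators. Remote covariates shrink the logistic maximum likelihood slope to zero (Croux et al., 2002). Regression estimators with bounded loss are attracted to remote points that they can fit cheaply (Martin et al., 1989). Bootstrap quantiles break down when outliers are resampled too often (Singh, 1998). To our knowledge, the effect of a remote covariate on the reference posterior or on the WLB distribution has not been determined.

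In this article, we show that the theorems of Momozaki and Nakagawa (2023) extend to neither. An outlier of size $\omega$ can be fitted on a slab of parameters of width $1/\omega$. A fixed prior gives this slab vanishing mass. The reference prior has height of order $\omega$ there, and an optimizer disregards the width altogether. We compute the probability of the slab in both cases and find that it persists as the sample size grows. In one example, a single outlier extends the 95% WLB interval essentially to zero when the estimate is five standard errors from zero. We also prove lower bounds that cover other priors and other bootstrap weights, and construct an objective prior that restores posterior robustness.

Section 2 describes the model and the outliers. Section 3 defines the priors and the bootstrap, and establishes propriety. Section 4 gives the results on posterior robustness, and Section 5 evaluates them numerically. Section 6 concludes. The proofs are in the Appendix.

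## 2 Divergence-based ordinal response model and its problems

Let $y\in\{1,\dots,M\}$ with $M\ge3$, and let $x\in\mathbb R^p$. The category probabilities are

$$
f_m(x;\theta)=G(\delta_m-x^\top\beta)-G(\delta_{m-1}-x^\top\beta),
$$

where $-\infty=\delta_0<\delta_1<\dots<\delta_M=\infty$. Write $f=(f_1,\dots,f_M)$. The parameter $\theta=(\beta,\delta_1,\dots,\delta_{M-1})$ ranges over an open set $\Theta\subset\mathbb R^d$, with $d=p+M-1$. A design has *full rank* if its covariate vectors do not lie in an affine hyperplane. The letters $c$ and $C$ denote positive constants that may change between lines.

We assume the following condition throughout. It holds for the probit, logit, log-log and complementary log-log links.

**(G)** The density $g$ of $G$ is positive and continuously differentiable, and $g(t)+g'(t)^2/g(t)\le C(1+|t|)^{-5}$.

A score $S_m(q)$ rewards the probability vector $q$ when category $m$ occurs. The general posterior for data $D$ is proportional to $\pi(\theta)e^{R(\theta)}$, where

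$$
R(\theta)=\sum_i r(y_i|x_i;\theta),\qquad r(y|x;\theta)=S_y(f(x;\theta)).
$$

We also assume the following throughout.

**(S)** The score is continuous on the probability simplex and twice continuously differentiable in its interior. It is proper, that is, $q'=q$ maximizes $\sum_mq_mS_m(q')$. For $1<m<M$, the function $S_m$ is positive in the interior and vanishes at the first and last vertices. The quadratic form $A_q(v)=\sum_mv_m\,dS_m(q)[v]$ satisfies

$$
c\sum_mv_m^2\le A_q(v)\le C\sum_m\frac{v_m^2}{q_m}\qquad\text{whenever }\sum_mv_m=0. \tag{1}
$$

The density-power and γ-general posteriors of Momozaki and Nakagawa (2023) correspond to

$$
S_m(q)=\frac{q_m^\alpha}{\alpha}+\frac{1-\sum_jq_j^{1+\alpha}}{1+\alpha},
\qquad
S_m(q)=\frac1\gamma\left(\frac{q_m}{\|q\|_{1+\gamma}}\right)^{\gamma}. \tag{2}
$$

Appendix A.1 verifies (S) for $\alpha,\gamma\in(0,1]$. Multiplying by a fixed learning rate preserves (S).

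Let the clean data $D^*$ consist of $n$ units with a full-rank design, and let $R^*$ be their total score. We add $k\ge1$ units $(y_l,x_l)$, $l\in\mathcal L$, with $1<y_l<M$ and $x_{l1}\ne0$. Their first covariate is recorded in the wrong units:

$$
x_l(\omega)=(\omega x_{l1},x_{l2},\dots,x_{lp})^\top,\qquad\omega\to\infty .
$$

Call the resulting data $D_\omega$, and put $N=n+k$. Writing $\theta=(\beta_1,\xi)$, the total score is

$$
R^*(\theta)+\Gamma(\omega\beta_1,\xi),\qquad
\Gamma(s,\xi)=\sum_{l\in\mathcal L}r(y_l|x_l;(s,\xi)).
$$

The function $\Gamma$ is bounded and tends to zero as $|s|\to\infty$, locally uniformly in $\xi$. Dominated convergence therefore gives posterior robustness under every fixed prior density, which is the argument of Momozaki and Nakagawa (2023). We use non-extreme responses because that argument needs them: for $y_l\in\{1,M\}$, the limit of the scores (2) depends on the sign of $\beta_1$.

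Since the score is bounded, an improper prior gives an improper posterior. A fixed proper prior, however, cannot be invariant to the units of the covariates. A unit-free prior must depend on the design, and so it is exposed to the outliers.

**Example 1.** Divide the first covariate by its sample standard deviation, and give its coefficient a fixed proper prior. The standard deviation is of order $\omega$, so the induced prior of $\beta_1$ concentrates at zero. The score is bounded, and hence the posterior also concentrates at zero.

## 3 Reference priors and bootstrap draws for robust posteriors

### 3.1 Case: reference prior

Let $B_q$ be a continuous family of quadratic forms satisfying the bounds (1). Define the symmetric matrix $H(x;\theta)$ by

$$
u^\top H(x;\theta)u=B_{f(x;\theta)}\big(\nabla_\theta f(x;\theta)\,u\big),
$$

and define the unnormalized prior of a design $X$ by

$$
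\pi(\theta|X)=\det\Big\{\sum_iH(x_i;\theta)\Big\}^{1/2}. \tag{3}
$$

For $B=A$, the matrix is the expected Hessian of the loss. Then (3) is the regression form of the reference prior of Nakagawa and Hashimoto (2021), which we take as our definition. For $B_q(v)=\sum_mv_m^2/q_m$, it is the Jeffreys prior. Our theorems cover both.

**Theorem 1.** *For every full-rank design with $N$ units, the prior (3) is positive, has a finite first moment, and satisfies*

$$
\int_\Theta\pi(\theta|X)\,d\theta\le CN^d,
$$

*where $C$ depends only on $G$, $B$, $M$ and $p$.*

The proof is in Appendix A.2. Like the arguments for binary regression (Chen et al., 2008; Dowty, 2014), it expands the determinant into minors. The additional difficulty is that the information can diverge when two cutpoints merge.

### 3.2 Case: trimmed reference prior

For an integer $K\ge1$, we propose

$$
\pi_K(\theta|X)=\min_{|\mathcal T|=K}\det\Big\{\sum_{i\notin\mathcal T}H(x_i;\theta)\Big\}^{1/2}. \tag{4}
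$$

At each $\theta$, this prior deletes the $K$ units that are jointly most informative. The form is borrowed from the minimum covariance determinant of Rousseeuw (1985).

The prior (4) is bounded by (3), so it is integrable. Under a reparametrization every term in the minimum acquires the same Jacobian factor. Thus (4) is invariant under reparametrization, including affine changes of the covariates.

### 3.3 Posterior draws from the weighted likelihood bootstrap

Let $w_1,\dots,w_N$ be i.i.d. nonnegative weights with mean one and variance one, independent of the data. Let $\pi_0$ be fixed, positive, continuous and bounded. A WLB draw $\tilde\theta$ is any measurable choice at which

$$
\sum_iw_i\,r(y_i|x_i;\theta)+\log\pi_0(\theta) \tag{5}
$$

is within $1/n$ of its supremum over $\Theta$.

Exponential weights are Dirichlet weights up to a common factor. With these weights and a flat $\pi_0$, the maximizers are those of Momozaki and Nakagawa (2023), including for their γ-synthetic objective.

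## 4 Posterior robustness of reference posteriors and bootstrap draws

Let $H^*(\theta)$ be the sum of $H(x_i;\theta)$ over the clean units. Put

$$
H_{\mathcal L}(s,\xi)=\sum_{l\in\mathcal L}H(x_l;(s,\xi)),\qquad T_t=\operatorname{diag}(t,1,\dots,1).
$$

For the data $D_\omega$, the matrix in (3) is

$$
H^*(\theta)+T_\omega H_{\mathcal L}(\omega\beta_1,\xi)T_\omega . \tag{6}
$$

The large-sample results use one further condition.

**(D)** The clean units are i.i.d. from the model. Their covariate distribution is fixed, has bounded support, and is not concentrated on an affine hyperplane.

### 4.1 Case: reference prior

Let $\Pi_\omega$ and $\Pi^*$ be the posteriors for $D_\omega$ and $D^*$, each under the prior (3) of its own design. The second term of (6) tends to zero whenever $\beta_1\ne0$. The unnormalized posterior density therefore converges almost everywhere to the clean one. The next theorem shows that the posterior itself does not converge to $\Pi^*$. Define

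$$
Z^*=\int e^{R^*(\theta)}\det H^*(\theta)^{1/2}\,d\theta,
$$

$$
Z_0=\iint e^{R^*(0,\xi)+\Gamma(s,\xi)}\det\{T_0H^*(0,\xi)T_0+H_{\mathcal L}(s,\xi)\}^{1/2}\,ds\,d\xi .
$$

**Theorem 2.** *For every $D^*$ and every $k\ge1$, we have $0<Z_0<\infty$, and the following hold as $\omega\to\infty$.*

*(i) $\liminf\Pi_\omega(|\beta_1|\le\omega^{-1/2})>0$.*

*(ii) $\liminf\sup_E|\Pi_\omega(E)-\Pi^*(E)|\ge Z_0/(Z_0+Z^*)$.*

*(iii) The mean of $\delta_{M-1}-\delta_1$ under $\Pi_\omega$ is at least $c\omega$ for all large $\omega$, where $c>0$ may depend on the data.*

The proof is in Appendix A.3. The posterior mean is finite for each $\omega$ by Theorem 1, so (iii) says that one outlier makes it break down.

To measure the spike in (i), assume (D) with true parameter $(\tau/\sqrt n,\xi_0)$ for a fixed $\tau$. This is the range in which the significance of $\beta_1$ is in question. Keep the $k$ outlying units fixed. At $\theta_0=(0,\xi_0)$ define

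$$
J=-E\nabla^2r,\qquad V=E(\nabla r\nabla r^\top),\qquad\bar H=EH(x;\theta_0),
$$

$$
\sigma^2=(J^{-1})_{11},\qquad\sigma_B^2=(\bar H^{-1})_{11},\qquad\rho=(J^{-1}VJ^{-1})_{11}/\sigma^2 .
$$

For the scores (2) we have $0<\rho\le1$ (Appendix A.1). Let

$$
\hat h=J^{-1}n^{-1/2}\nabla R^*(\theta_0),\qquad z_n=\frac{\hat h_1}{\sigma\sqrt\rho}.
$$

To first order, $z_n$ is the Wald statistic of $\beta_1$ in the clean data. Fix a sequence $\omega_n$ with $\omega_n/\sqrt n\to\infty$, and set

$$
\mathcal N=\{\theta:|\beta_1|\le(\omega\sqrt n)^{-1/2}\}.
$$

For $\omega\ge\omega_n$, the width of $\mathcal N$ is a vanishing fraction of a standard error. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 3.** *In this setting, uniformly in $\omega\ge\omega_n$, we have $\Pi^*(\mathcal N)=o_P(1)$ and*

$$
\Pi_\omega(\mathcal N)=\frac{L\,\phi(\sqrt\rho\,z_n)}{1+L\,\phi(\sqrt\rho\,z_n)}+o_P(1),
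$$

*where*

$$
L=\frac{\sigma_B}{\sigma}\int_{\mathbb R}e^{\Gamma(s,\xi_0)}\{H_{\mathcal L}(s,\xi_0)_{11}\}^{1/2}\,ds\in(0,\infty).
$$

A fixed fraction of outliers can also remove a fixed effect completely.

**Corollary 1.** *Assume (D) with a fixed true parameter $\theta_1=(b,\xi_0)$. Let the outliers be $k\ge\varepsilon n$ copies of one unit $(y_l,x_l)$, and put*

$$
\kappa=\max_s r(y_l|x_l;(s,\xi_0))>0. \tag{7}
$$

*If $\varepsilon\kappa>E\{r(y|x;\theta_1)-r(y|x;(0,\xi_0))\}$, then the lower bound in Theorem 2(ii) tends to one in probability as $n\to\infty$.*

Both proofs are in Appendix A.4. The expectation in Corollary 1 is $O(b^2)$ as $b\to0$, so the required fraction is small for weak effects. Under a fixed prior, the same outliers are ignored as $\omega\to\infty$, however many there are.

### 4.2 Case: other design-dependent priors

A standard justification of the Jeffreys prior is its small worst-case Kullback–Leibler risk (Clarke and Barron, 1994). This aim already conflicts with posterior robustness, whatever formula is used for the prior. Let $P_{\theta,\omega}$ be the distribution of the $N$ responses at the contaminated design. For any probability measure $\pi_\omega$ on $\Theta$, put

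$$
\mathcal R_\omega=\sup_\theta\mathrm{KL}\Big(P_{\theta,\omega}\,\Big\|\int P_{\theta',\omega}\,\pi_\omega(d\theta')\Big).
$$

**Theorem 4.** *For each $\omega$, some prior has $\mathcal R_\omega\le N\log M+\log2$. However, if the general posteriors under $\pi_\omega$ converge weakly to a probability distribution with no mass on $\{\beta_1=0\}$, then $\mathcal R_\omega\to\infty$.*

The proof is in Appendix A.5. Hence no prior whose risk stays within a constant of the minimax risk can recover a clean posterior density.

### 4.3 Case: weighted likelihood bootstrap

**Theorem 5.** *Assume the setting of Theorem 3. Let $Z\sim N(0,1)$ be independent of the data and the weights, and put*

$$
W=\max_s\sum_{l\in\mathcal L}w_l\,r(y_l|x_l;(s,\xi_0)).
$$

*(i) Uniformly in $\omega\ge\omega_n$,*

$$
\Pr(\tilde\theta\in\mathcal N\mid D_\omega)=\Pr\{\rho(z_n+Z)^2<2W\mid z_n\}+o_P(1).
$$

*For draws from the clean data, the corresponding probability is $o_P(1)$.*

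*(ii) For $k=1$ and exponential weights, the limiting expression in (i) equals*

$$
\sqrt{\frac{\kappa}{\kappa+\rho}}\;\exp\Big\{-\frac{\rho z_n^2}{2(\kappa+\rho)}\Big\}, \tag{8}
$$

*with $\kappa$ as in (7).*

*(iii) For $k=1$ and $\tau=0$, every weight distribution allowed in Section 3.3 satisfies*

$$
\lim_{n\to\infty}\Pr(\tilde\theta\in\mathcal N)\ge\Phi\big(\sqrt{2\kappa/\rho}\big)-\tfrac12 .
$$

*Equality holds if and only if the weights are $0$ or $2$ with equal probability.*

The proof is in Appendix A.6. Since (i) is uniform in $\omega$, the WLB distribution fails posterior robustness with probability tending to one as $n$ grows. The failure does not require the outlier to receive a large weight, and (iii) gives the exact limit of what a change of weights can achieve.

### 4.4 Case: trimmed reference prior

**Theorem 6.**

*(i) Suppose that the clean design keeps full rank after the deletion of any $K$ units. Add $k\le K$ units with $1<y_l<M$, whose covariate vectors tend to infinity in norm in any manner. Under the prior (4), the posterior converges in total variation to the posterior of $D^*$ under the prior (4) of the clean design. The posterior means also converge.*

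*(ii) Under (D) with $K=o(n)$, the clean design satisfies $\pi_K(\theta|X)/\pi(\theta|X)=1-O_P(K/n)$, uniformly on compact subsets of $\Theta$.*

*(iii) Let $p\ge2$. No rule that assigns posterior densities equivariantly under rescaling of the covariates has the total variation convergence in (i) for $k=n$ and all clean data in general position.*

The proof is in Appendix A.7. General position means that any $p+1$ covariate vectors are affinely independent. In that case (i) applies with $K=k$ whenever $k\le(N-p-1)/2$. By (iii), the limiting fraction one half cannot be improved when $p\ge2$.

*Remark.* The minimization in (4) can be avoided. Let $H_X=\sum_iH(x_i;\theta)$, and let $\Lambda_K$ be the sum of the $K$ largest leverages $\operatorname{tr}\{H_X^{-1}H(x_i;\theta)\}$. The function $\{(1-\Lambda_K)_+\det H_X\}^{1/2}$ is at most $\pi_K$, because $\det(I-Q)\ge1-\operatorname{tr}Q$ when the eigenvalues of $Q$ lie in $[0,1]$. The proof of (i) applies to this prior too, provided that it is not identically zero for the clean design.

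## 5 Numerical illustration

We evaluate the limiting formulas for one outlier with $y_l=2$. As in Section 5.1 of Momozaki and Nakagawa (2023), we take the probit link and cutpoints $(-1.6,0,1.6)$.

The largest probability of category 2 is $\bar f=2\Phi(0.8)-1\approx0.576$. For either score in (2) with tuning parameter $\alpha$, we have $\kappa\ge\bar f^{\,\alpha}/\alpha$. This gives $\kappa\ge2.82$ for $\alpha=0.3$ and $\kappa\ge1.51$ for $\alpha=0.5$.

For the density-power reference prior, $\sigma_B=\sigma$ and $(H_{\mathcal L})_{11}\ge f_2^{\alpha-1}(\partial_sf_2)^2$. Since $f_2$ rises from zero to $\bar f$ and returns to zero,

$$
L\ge2\int_0^{\bar f}q^{(\alpha-1)/2}e^{q^\alpha/\alpha}\,dq .
$$

The right side exceeds $17.6$ for $\alpha=0.3$ and $4.7$ for $\alpha=0.5$.

Both limiting probabilities are nonincreasing in $\rho$. Setting $\rho=1$ therefore gives lower bounds for every covariate distribution in (D).

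**Table 1.** Lower bounds on the limiting probability of $\mathcal N$ caused by one outlier, in percent and rounded down. The WLB uses exponential weights.

| Method | Tuning | $z_n=0$ | $z_n=2$ | $z_n=3$ | $z_n=4$ | $z_n=5$ |
|---|---|---|---|---|---|---|
| WLB, either divergence | 0.3 | 85 | 50 | 26 | 10 | 3 |
| WLB, either divergence | 0.5 | 77 | 34 | 12 | 3 | 0 |
| Density-power reference posterior | 0.3 | 87 | 48 | 7 | 0 | 0 |
| Density-power reference posterior | 0.5 | 65 | 20 | 2 | 0 | 0 |

When the probability exceeds 2.5%, the equal-tailed 95% interval for $\beta_1$ comes within $o(n^{-1/2})$ of zero. For the WLB with tuning parameter 0.3, this happens even at $z_n=5$.

## 6 Conclusion and remarks

The posterior robustness of divergence-based ordinal regression rests on the small prior mass of the parameters that fit the outliers. The reference prior gives these parameters a non-vanishing mass, and the WLB selects them regardless of their volume. For a weak coefficient, either method lets one outlier move a substantial part of the distribution in arbitrarily large samples. Trimming the determinant restores robustness while keeping the invariance of the reference prior.

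Theorem 5 concerns the global optimizers that define the WLB. A local optimizer may miss the narrow optimum, in which case its output depends on the starting value. We have not treated the non-additive γ-synthetic posterior under a reference prior. The trimmed prior also needs an upper bound $K$ on the number of outliers, and choosing $K$ from the data remains open.

## Appendix

### A.1 Properties of the scores

Both scores in (2) are well known to be proper, and their smoothness, positivity and vertex values are immediate. To verify (1), put $u_m=v_m/q_m$.

For the density-power score, $A_q(v)=\sum q_m^{\alpha-1}v_m^2$, which satisfies (1) for $0<\alpha\le1$. Also $dS_m[v]$ is $q_m^\alpha u_m$ minus its mean under $q$. Hence

$$
\sum_mq_m(dS_m[v])^2\le A_q(v). \tag{A.1}
$$

For the γ-score, put $\bar u=\sum q_m^{1+\gamma}u_m/\sum q_m^{1+\gamma}$. Then

$$
dS_m[v]=\frac{q_m^\gamma(u_m-\bar u)}{\|q\|_{1+\gamma}^{\gamma}},\qquad
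A_q(v)=\frac{\sum q_m^{1+\gamma}(u_m-\bar u)^2}{\|q\|_{1+\gamma}^{\gamma}} .
$$

The inequality $q_m\le\|q\|_{1+\gamma}$ gives (A.1) and the upper bound in (1). For $\gamma\le1$ we have $A_q(v)\ge|v-\bar uq|^2$. The coordinates of $v-\bar uq$ sum to $-\bar u$, so $|v|\le(1+\sqrt M)|v-\bar uq|$. This gives the lower bound.

For any score satisfying (S), propriety gives $\sum_mq_m\,dS_m(q)[v]=0$. Differentiating along a segment therefore yields

$$
\sum_mq_m\{S_m(q)-S_m(q+v)\}=\int_0^1tA_{q+tv}(v)\,dt\ge c|v|^2. \tag{A.2}
$$

It follows that $E\nabla r=0$ and, for $u\in\mathbb R^d$,

$$
u^\top Ju=EA_f(\nabla f\,u)=E\{(u^\top\nabla r)(u^\top\nabla\log f_y)\}.
$$

Under (D), the lower bound in Lemma A.1 below makes $J$ and $\bar H$ positive definite. The last display then makes $V$ positive definite. For the scores (2), inequality (A.1) gives $V\preceq J$, and hence $\rho\le1$.

### A.2 Proof of Theorem 1

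Put $t_m=\delta_m-x^\top\beta$ and $\Delta_m=\delta_m-\delta_{m-1}$. A dot denotes the derivative in a direction $u\in\mathbb R^d$. Let

$$
a(t)=(1+|t|)^{-5/2},\qquad a_0(t)=t^{-1/2}\,1\{0<t\le1\}.
$$

**Lemma A.1.** *For all $x$, $\theta$ and $u$,*

$$
c\sum_{m=1}^{M-1}g(t_m)^2\dot t_m^2\le u^\top H(x;\theta)u\le C\sum_{m=1}^{M-1}a(t_m)^2\dot t_m^2+C\sum_{m=2}^{M-1}a_0(\Delta_m)^2\dot\Delta_m^2 .
$$

*If the gaps $\Delta_m$ are bounded away from zero, the last sum may be omitted, with $C$ depending on that bound.*

*Proof.* The lower bound follows from (1) and $g(t_m)\dot t_m=\sum_{j\le m}\dot f_j$. For the upper bound it suffices to bound each $\dot f_m^2/f_m$.

Let $I$ be an interval of length $\ell\le1$ with an endpoint $t$. Put $P=\int_Ig$ and $F=\int_Ig'^2/g$. By (G), both are at most $C\ell a(t)^2$. By the Cauchy–Schwarz inequality, the oscillation of $g$ on $I$ is at most $\sqrt{PF}$, so $\sup_Ig\le P/\ell+\sqrt{PF}$. Thus

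$$
\frac{(\operatorname{osc}_Ig)^2}{P}\le Ca(t)^2,\qquad\frac{(\sup_Ig)^2}{P}\le\frac{Ca(t)^2}{\ell}. \tag{A.3}
$$

At each finite endpoint $t$ of $(t_{m-1},t_m)$, apply the second bound to the adjacent subinterval of length $\min(1,\Delta_m)$. This gives

$$
g(t)^2/f_m\le Ca(t)^2/\min(1,\Delta_m),
$$

which handles all categories with $\Delta_m>1$ and proves the last assertion.

If $\Delta_m\le1$, write

$$
\dot f_m=\{g(t_m)-g(t_{m-1})\}\dot t_{m-1}+g(t_m)\dot\Delta_m
$$

and apply both bounds in (A.3) to $I=(t_{m-1},t_m)$. ∎

If all $\dot t_m$ vanish at every point of a full-rank design, then $u=0$. The prior is therefore positive.

Summing the upper bound over the units gives

$$
\sum_iH(x_i;\theta)\preceq C\sum_j\chi_j(v_j^\top\theta)^2\,v_jv_j^\top .
$$

There are at most $2MN$ terms. Each $v_j^\top\theta$ is one of the linear forms $\delta_m-x_i^\top\beta$ or $\Delta_m$, and $\chi_j$ is $a$ or $a_0$. Monotonicity of the determinant and the Cauchy–Binet formula give

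$$
\pi(\theta|X)\le C\sum_{|\mathcal J|=d}\big|\det(v_j)_{j\in\mathcal J}\big|\prod_{j\in\mathcal J}\chi_j(v_j^\top\theta).
$$

In each nonzero term, take the $v_j^\top\theta$ as coordinates. The determinant cancels, and the integral over $\mathbb R^d$ is $\prod_j\int\chi_j\le C$. There are at most $(2MN)^d$ terms. Each has a finite first moment because $a$ and $a_0$ do. ∎

### A.3 Proof of Theorem 2

Here constants may depend on the data, but not on $\omega$. Let $\mu_\omega$ and $\mu^*$ be the unnormalized posterior measures. Theorem 1 and the boundedness of the score give

$$
\sup_{\omega\ge1}\mu_\omega(\Theta)<\infty. \tag{A.4}
$$

**(i)** Substituting $s=\omega\beta_1$ in (6) shows that $\mu_\omega(|\beta_1|\le\omega^{-1/2})$ equals

$$
\iint_{|s|\le\sqrt\omega}e^{R^*(s/\omega,\xi)+\Gamma(s,\xi)}\det\{T_{1/\omega}H^*(s/\omega,\xi)T_{1/\omega}+H_{\mathcal L}(s,\xi)\}^{1/2}\,ds\,d\xi .
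$$

By Fatou's lemma its lower limit is at least $Z_0$, which is therefore finite by (A.4).

The matrix defining $Z_0$ is positive definite. Its first term is positive on every vector that is not a multiple of the first coordinate vector, and $(H_{\mathcal L})_{11}>0$ because $x_{l1}\ne0$. Hence $Z_0>0$, and (i) follows from (A.4).

**(ii)** Let $\mathcal C\subset\Theta\setminus\{\beta_1=0\}$ be compact. Uniformly on $\mathcal C$, we have $\Gamma(\omega\beta_1,\xi)\to0$, and Lemma A.1 shows that the second term of (6) is $O(\omega^{-3})$. Thus $\mu_\omega(\mathcal C)\to\mu^*(\mathcal C)$. Since $\mathcal C$ is eventually disjoint from the slab in (i),

$$
\limsup_{\omega\to\infty}\Pi_\omega(\mathcal C)\le\frac{\mu^*(\mathcal C)}{\mu^*(\mathcal C)+Z_0}\le\frac{Z^*}{Z^*+Z_0}.
$$

Now choose $\mathcal C$ with $\Pi^*(\mathcal C)$ arbitrarily close to one.

**(iii)** Fix $l\in\mathcal L$. Let $\theta'=(\beta,\delta_1,\dots,\delta_{M-2})$ range over a compact box $U'$ of positive volume, on which the cutpoints are strictly ordered and $x_{l1}\beta_1\ge1$. Put

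$$
U_\omega=\{\theta:\theta'\in U',\ 0\le\delta_{M-1}-x_l(\omega)^\top\beta\le1\}.
$$

This set has the same volume as $U'$. For large $\omega$ it lies in $\Theta$, and $\delta_{M-1}-\delta_1\ge\omega/2$ on it.

Use the lower bound of Lemma A.1, keeping the terms $m\le M-2$ for the clean units and the term $m=M-1$ for unit $l$. Since $M\ge3$ and the clean design has full rank, the quadratic form of (6) on $U_\omega$ is at least

$$
c|\dot\theta'|^2+c\{\dot\delta_{M-1}-x_l(\omega)^\top\dot\beta\}^2 .
$$

This form has determinant $c^d$ for every $\omega$. Hence $\mu_\omega(U_\omega)\ge c$, and $\Pi_\omega(U_\omega)\ge c$ by (A.4). The claim follows because $\delta_{M-1}-\delta_1>0$ throughout $\Theta$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

The model is smooth and the covariates are bounded, so the laws under $(\tau/\sqrt n,\xi_0)$ are contiguous to those under $\theta_0$. It is therefore enough to prove the $o_P(1)$ statements of Theorems 3 and 5 for $\tau=0$.

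Write $h=\sqrt n(\theta-\theta_0)=(h_1,h')$. Let the $w_i$ either all equal one or be the bootstrap weights. With sums over the clean units, put

$$
\ell_n(h)=\sum_iw_i\{r(y_i|x_i;\theta)-r(y_i|x_i;\theta_0)\},\qquad
\hat h^w=J^{-1}n^{-1/2}\sum_iw_i\nabla r(y_i|x_i;\theta_0).
$$

**Lemma A.2.** *We have $\hat h^w=O_P(1)$ and, uniformly for bounded $h$,*

$$
\ell_n(h)=h^\top J\hat h^w-\tfrac12h^\top Jh+o_P(1).
$$

*There is a closed ball $U\subset\Theta$ around $\theta_0$ such that, with probability tending to one, $\ell_n(h)\le h^\top J\hat h^w-c|h|^2$ on $U$ and $\ell_n(h)\le-cn$ outside $U$.*

*Proof.* The first claim is the central limit theorem. The averaged Hessian converges uniformly near $\theta_0$ to a continuous function equal to $-J$ at $\theta_0$. Taylor's theorem then gives the expansion and the bound on $U$.

For the bound outside $U$, the functions $x\mapsto G(\delta_m-x^\top\beta)$ form a bounded VC-subgraph class, and hence a Glivenko–Cantelli class (van der Vaart and Wellner, 1996, Section 2.6). A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope (van der Vaart and Wellner, 2000, Theorem 3). Thus $n^{-1}\sum_iw_ir(y_i|x_i;\theta)$ converges to $\bar r(\theta)=Er(y|x;\theta)$ uniformly on $\Theta$.

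By (A.2),

$$
\bar r(\theta_0)-\bar r(\theta)\ge cE|f(x;\theta)-f(x;\theta_0)|^2 .
$$

Suppose that the right side tends to zero along a sequence. Along a subsequence, every $\delta_m-x^\top\beta$ then converges to its true value for almost every $x$, and so at $p+1$ affinely independent points. This forces $\theta\to\theta_0$. The difference is therefore bounded away from zero outside $U$. ∎

**Proof of Theorem 3.** Take $w_i=1$. By tightness we may restrict attention to events on which $|\hat h|$ is bounded by a constant. Put $\lambda=\omega/\sqrt n$ and $\ell(h)=h^\top J\hat h-h^\top Jh/2$. All estimates below are uniform in $\lambda\ge\omega_n/\sqrt n$.

Divide $\mu_\omega$ by $e^{R^*(\theta_0)}$. The bound of Theorem 1 does not depend on the design, so the mass outside $U$ is at most $Cn^de^{-cn}$. On $U$, the density with respect to $h$ is

$$
e^{\ell_n(h)+\Gamma(\lambda h_1,\xi)}\det Q^{1/2},\qquad
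Q=n^{-1}\{H^*(\theta)+T_\omega H_{\mathcal L}(\lambda h_1,\xi)T_\omega\}.
$$

Lemma A.1 gives $\|H_{\mathcal L}(s,\xi)\|\le Ca(s)^2$ for the values of $\xi$ occurring in $U$. Hence $Q_{11}\le C+C\lambda^2a(\lambda h_1)^2$, and the other diagonal entries are bounded. By Hadamard's inequality and Lemma A.2, the density is at most

$$
Ce^{-c|h|^2}\{1+\lambda a(\lambda h_1)\}. \tag{A.5}
$$

In these coordinates, $\mathcal N=\{|h_1|\le\lambda^{-1/2}\}$.

*Mass outside $\mathcal N$.* On compact sets avoiding $h_1=0$, we have $\Gamma\to0$ and $Q\to\bar H$ uniformly, in probability. The second term of (A.5) integrates over the complement of $\mathcal N$ to at most $C\int_{|s|>\sqrt\lambda}a(s)\,ds\to0$. The first term is a fixed integrable function. The mass is therefore

$$
\det\bar H^{1/2}\int e^{\ell(h)}\,dh+o_P(1). \tag{A.6}
$$

*Mass inside $\mathcal N$.* Substitute $s=\lambda h_1$, so that $|s|\le\sqrt\lambda$. Uniformly for bounded $(s,h')$,

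$$
\lambda^{-2}\det Q=\det(T_{1/\lambda}QT_{1/\lambda})\to H_{\mathcal L}(s,\xi_0)_{11}\det\bar H_{\xi\xi}
$$

in probability, where $\bar H_{\xi\xi}$ is the block belonging to $\xi$. By (A.5), the density in $(s,h')$ is at most $Ce^{-c|h'|^2}\{\lambda^{-1}+a(s)\}$. The first term contributes $O(\lambda^{-1/2})$ and the second is integrable. The mass is therefore

$$
\det\bar H_{\xi\xi}^{1/2}\int e^{\ell(0,h')}\,dh'\int e^{\Gamma(s,\xi_0)}\{H_{\mathcal L}(s,\xi_0)_{11}\}^{1/2}\,ds+o_P(1). \tag{A.7}
$$

The last integral is positive and finite.

We have $\det\bar H_{\xi\xi}/\det\bar H=\sigma_B^2$. The ratio $\int e^{\ell(0,h')}dh'/\int e^{\ell(h)}dh$ is the $N(\hat h_1,\sigma^2)$ density at zero, namely $\phi(\sqrt\rho z_n)/\sigma$. The ratio of (A.7) to (A.6) is thus $L\phi(\sqrt\rho z_n)+o_P(1)$, as claimed.

Without the outliers, the second term of (A.5) is absent. The mass of $\mathcal N$ is then $O_P(\lambda^{-1/2})$, while (A.6) is unchanged. ∎

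**Proof of Corollary 1.** Let $\bar r$ now denote the expected score under $\theta_1$. Theorem 1, propriety and the uniform law of large numbers above give

$$
Z^*\le Cn^d\exp\{n\bar r(\theta_1)+o_P(n)\}.
$$

Let $s_0$ attain (7). By hypothesis and continuity, there is a closed ball around $(s_0,\xi_0)$ on which

$$
\bar r(0,\xi)+\varepsilon r(y_l|x_l;(s,\xi))\ge\bar r(\theta_1)+c .
$$

With probability tending to one, the matrix defining $Z_0$ dominates $T_0+H(x_l;(s,\xi))$ on this ball. The latter is continuous and positive definite. Hence $Z_0\ge c\exp\{n\bar r(\theta_1)+cn-o_P(n)\}$, and $Z^*/Z_0\to0$ in probability. ∎

### A.5 Proof of Theorem 4

For each of the $M^N$ response vectors, choose a parameter at which its probability is at least half of its supremum. Under the uniform prior on these choices, the ratio of $P_{\theta,\omega}$ to the mixture is at most $2M^N$. This proves the first claim.

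For the second claim, fix $l\in\mathcal L$ and put $\zeta_\omega(\theta)=f_{y_l}(x_l(\omega);\theta)$. This function is bounded and tends to zero uniformly on compact sets avoiding $\beta_1=0$. The assumed weak convergence therefore makes its posterior expectation tend to zero. Since the score is bounded, the prior is at most a constant multiple of the posterior. Hence $m_\omega=\int\zeta_\omega\,d\pi_\omega\to0$.

At a fixed parameter with $\beta=0$, the value $\zeta_\omega=\zeta>0$ does not depend on $\omega$. Applying the data processing inequality to the event that unit $l$ has response $y_l$ gives

$$
\mathcal R_\omega\ge\zeta\log(1/m_\omega)-\log2\to\infty. \qquad∎
$$

### A.6 Proof of Theorem 5

**(i)** Let $\Gamma^w$ be the weighted version of $\Gamma$. Up to a constant, the objective (5) is

$$
\ell_n(h)+\Gamma^w(\lambda h_1,\xi)+\log\{\pi_0(\theta)/\pi_0(\theta_0)\}.
$$

It is nonnegative at $h=0$, and its last two terms are at most $C(1+\sum_{l\in\mathcal L}w_l)$. By Lemma A.2, all admissible draws lie in a ball $|h|=O_P(1)$ whose radius does not depend on $\omega$.

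For bounded $h$, the prior term tends to zero, and $\Gamma^w(s,\xi)-\Gamma^w(s,\xi_0)=o_P(1)$ uniformly in $s$. Put $m_n=(\hat h^w)^\top J\hat h^w/2$. Outside $\mathcal N$ we have $|s|>\sqrt\lambda$, so $\Gamma^w=o_P(1)$ for bounded $h$. The supremum outside $\mathcal N$ is therefore $m_n+o_P(1)$.

Inside $\mathcal N$, the coordinate $h_1$ tends to zero, while $s=\lambda h_1$ ranges over $[-\sqrt\lambda,\sqrt\lambda]$. Maximizing separately over $h'$ and $s$ gives the supremum

$$
m_n-\frac{(\hat h^w_1)^2}{2\sigma^2}+W+o_P(1).
$$

Both error terms are uniform in $\omega\ge\omega_n$.

The gradients are bounded, so Lindeberg's theorem applies conditionally on the data. It shows that the conditional law of $(\hat h_1^w-\hat h_1)/(\sigma\sqrt\rho)$ converges to $N(0,1)$ in Kolmogorov distance, in probability. This variable is conditionally independent of $W$. Since its limit is continuous, near ties between the two suprema have negligible probability.

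Thus, outside an event of vanishing probability that does not depend on $\omega$, the draw lies in $\mathcal N$ exactly when $(\hat h^w_1)^2<2\sigma^2W$. This proves the formula. The same argument with $W=0$ covers the clean data.

**(ii)** Here $W=\kappa w$ with $w$ exponential. The probability is $E\exp\{-\rho(z_n+Z)^2/(2\kappa)\}$, with the expectation taken over $Z$. This Gaussian integral equals (8).

**(iii)** For $\tau=0$, the sum $z_n+Z$ converges in law to $N(0,2)$. The limit is therefore $E\psi(w)$, where

$$
\psi(w)=2\Phi\big(\sqrt{\kappa w/\rho}\big)-1 .
$$

The derivative $\psi'(w)$ is proportional to $w^{-1/2}e^{-\kappa w/(2\rho)}$, so $\psi'''>0$ on $(0,\infty)$.

We use the classical interpolation method for moment bounds (Karlin and Studden, 1966). Let $P$ be the quadratic with $P(0)=\psi(0)$, $P(2)=\psi(2)$ and $P'(2)=\psi'(2)$. For each $w\ge0$, Rolle's theorem gives some $t>0$ with

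$$
\psi(w)-P(w)=\tfrac16\psi'''(t)\,w(w-2)^2\ge0 .
$$

The weight $w$ has the same first two moments as the uniform distribution on $\{0,2\}$. Hence $E\psi(w)\ge EP(w)=\psi(2)/2$, which is the stated bound. Equality holds exactly when $w\in\{0,2\}$ almost surely. ∎

### A.7 Proof of Theorem 6

**(i)** The rank condition makes the clean trimmed prior positive. In the contaminated design, we may choose $\mathcal T$ to contain all the outliers. Hence

$$
\pi_K(\theta|X)\le\det H^*(\theta)^{1/2}. \tag{A.8}
$$

The right side does not involve the outliers. By Theorem 1 it is integrable and has a finite first moment.

From any sequence of outliers, extract a subsequence along which $x_l/|x_l|\to b_l$ for every $l$. For almost every $\theta$, all $b_l^\top\beta$ are nonzero. At such a point $r(y_l|x_l;\theta)\to0$, and $H(x_l;\theta)=O(|x_l|^{-3})$ by Lemma A.1.

The limit of (4) is therefore the same minimum with the outliers' matrices set to zero. By monotonicity of the determinant, this minimum is attained by deleting $K$ clean units. It equals the clean trimmed prior.

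The score is bounded, so dominated convergence with (A.8) gives convergence of the posteriors in total variation and of their means. The limit does not depend on the subsequence, which proves (i).

**(ii)** On a compact set, $H(x_i;\theta)\preceq CI$ for every $i$. With probability tending to one, also $H^*(\theta)\succeq cnI$ there. Deleting any $K$ units therefore leaves a matrix that dominates $(1-CK/n)H^*(\theta)$. The ratio lies between $(1-CK/n)^{d/2}$ and one.

**(iii)** We adapt the usual equivariance argument for breakdown points. Take $D^*$ in general position, with non-extreme responses and nonzero first and second covariates. Append a copy of $D^*$ in which these two covariates are multiplied by $\omega$ and $1/\omega$, respectively. The copy tends to infinity, so the posterior of $\beta_1$ must converge to a distribution with a density.

Now divide the first covariate of all $2n$ units by $\omega$, and multiply the second by $\omega$. The copy becomes $D^*$, and the original units tend to infinity. By equivariance, the posterior of $\omega\beta_1$ must also converge to a distribution with a density. These two conclusions are incompatible. ∎
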